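# A short convergence proof for branch-and-bound in continuous global multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Eichfelder, Kirst, Meng and Stein showed that their branch-and-bound method for continuous multiobjective problems over a box terminates for every positive tolerance, provided that the lower bounding procedure is convergent and that a feasible point can be computed in each sufficiently small subbox containing one. We give a simpler proof under the same assumptions. It fixes one small box and one reference vector, and exploits that infima cannot decrease along nested boxes. A single chain of inequalities then covers consistent and inconsistent problems alike, without recourse to discarding tests or to a convergent sequence of feasible points. We also verify the output of the method directly.

**Keywords** Multiobjective optimization · Global optimization · Branch-and-bound algorithm · Finite termination · Local upper bounds

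## 1 Introduction

This note is concerned with the deterministic global solution of problems

$$\min\ f(x)\quad\text{s.t.}\quad g(x)\le 0,\ x\in X \tag{MOP}$$

where $f:\mathbb R^n\to\mathbb R^m$ and $g:\mathbb R^n\to\mathbb R^r$ are continuous and $X=[\underline x,\overline x]$ is a box with $\underline x<\overline x$. For a subbox $B\subseteq X$ we write $M(B)=\{x\in B\mid g(x)\le 0\}$. The feasible set $M=M(X)$ may be nonconvex, and it may be empty.

Branch-and-bound methods for such problems may be grouped by what is known about their lower bounds. Methods of the first group rely on a specific construction whose error is controlled by the size of the box. Examples are the convex underestimators used by Niebling and Eichfelder [8] and the Lipschitz bounds used by Wu and Yang [9]. In [9] all remaining boxes are halved simultaneously, and termination follows quickly from an explicit error estimate.

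The framework of Eichfelder, Kirst, Meng and Stein [2] belongs to a second group. Its lower bounds need only converge along nested sequences of shrinking boxes, with no rate and no uniformity. The framework is studied for vanishing tolerances in [3] and extended to mixed-integer problems in [4]. Its main convergence result [2, Theorem 8.5] asserts finite termination if the lower bounds converge in this sense and feasible points are available in small boxes.

The simplest proof of this theorem known to us is the original one, which has two parts. For $M=\emptyset$, the discarding test is shown to cut off every infinite branch [2, Lemma 8.2]. For $M\ne\emptyset$, this reasoning is used again, with reference to [6], to obtain a branch all of whose boxes contain feasible points. Then a sequence of such points is chosen, and their images and the lower bounds are shown to have the same limit, namely the image of the common point of the boxes [2, (18) and Lemma 8.4].

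We replace these steps by the monotonicity of infima. One small box on an infinite branch provides a reference vector, which stays fixed while the lower bounds further down the branch overtake it up to the tolerance. Neither the feasibility of the later boxes nor their common point has to be examined. Two ingredients are not new. The extraction of an infinite branch is the argument of König's lemma and is standard in global optimization [5], and the final contradiction with the definition of local upper bounds is that of [2, Lemma 8.4]. No lemma from [2] is used.

Section 2 collects the definitions, and Sect. 3 states the algorithm. Section 4 shows that its output is correct. Section 5, which does not depend on Sect. 4, proves the convergence theorem. Section 6 closes with some remarks.

## 2 Preliminaries

Inequalities between vectors are understood componentwise, and $e$ is the all ones vector. We fix a box $Z=[\underline z,\overline z]$ with $f(M)\subseteq\operatorname{int}(Z)$.

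### 2.1 Nondominated points

A vector $y'$ *dominates* $y$ if $y'\le y$ and $y'\neq y$. A set is *stable* if none of its elements dominates another. The *nondominated set* $Y_N$ consists of those $y\in f(M)$ which no element of $f(M)$ dominates. A point $y\in f(M)$ is *$\varepsilon$-nondominated* if no element of $f(M)$ dominates $y-\varepsilon e$.

### 2.2 Local upper bounds

The algorithm maintains a finite stable set $\mathcal F\subseteq f(M)$, the provisional nondominated set. To *update* $\mathcal F$ with $y\in f(M)$ means to insert $y$ unless an element of $\mathcal F$ dominates it, and to delete the elements dominated by $y$. A vector is thus rejected or deleted only in favor of a dominating one, so that

$$\text{after an update with } y,\text{ the set }\mathcal F\text{ always contains some } q\le y. \tag{1}$$

The *local upper bound set* $\operatorname{lub}(\mathcal F)$ is a finite stable subset of $Z$ such that every $z\in\operatorname{int}(Z)$ satisfies

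$$z<p\ \text{ for some } p\in\operatorname{lub}(\mathcal F)\quad\Longleftrightarrow\quad\text{no } q\in\mathcal F\text{ satisfies } q\le z. \tag{2}$$

In particular, $\operatorname{lub}(\emptyset)=\{\overline z\}$. This is the definition from [7] which is used in [2, Definition 4.1]. Such a set exists for every finite stable $\mathcal F\subseteq\operatorname{int}(Z)$, see [7] and also [1].

### 2.3 Lower bounds and the discarding test

A lower bounding technique assigns to each subbox $B$ a compact, possibly empty set $LB(B)$ with $f(M(B))\subseteq LB(B)+\mathbb R^m_+$. With $\inf\emptyset=+\infty$ we put

$$v_j(B)=\inf_{x\in M(B)}f_j(x),\qquad \ell_j(B)=\inf_{y\in LB(B)}y_j,\qquad j=1,\dots,m.$$

The vector $v(B)$ is the ideal point of $f(M(B))$, and $\ell(B)\le v(B)$ is its *induced estimate*. We say that $B$ *passes the test* if some $p\in\operatorname{lub}(\mathcal F)$ satisfies

$$\ell(B)\le p\quad\text{and}\quad\inf\{t\in\mathbb R\mid p+te\in LB(B)+\mathbb R^m_+\}\le 0. \tag{3}$$

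## 3 The branch-and-bound algorithm

The termination criterion and the node selection rule are based on the shortest edge length $s(a,p)=\min_j(p_j-a_j)$ of a box $[a,p]$. The following is [2, Algorithm 1], with the node selection written at the end of the loop.

**Algorithm 1** (Input: *MOP*, a tolerance $\varepsilon>0$ and a lower bounding technique)

1. Put $\mathcal L=\{X\}$ and $\mathcal F=\emptyset$, and select $X$.
2. Remove the selected box from $\mathcal L$ and halve it along a longest edge.
3. For each of the two halves $B$ in turn:
   - (a) insert $B$ into $\mathcal L$ if it passes the test;
   - (b) if some $x\in M(B)$ is available, update $\mathcal F$ with $f(x)$ and recompute $\operatorname{lub}(\mathcal F)$.
4. Remove from $\mathcal L$ all boxes which do not pass the test. If $\mathcal L=\emptyset$, stop.
5. Let $A$ be the set of nondominated elements of $\{\ell(B)\mid B\in\mathcal L\}$, and put
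$$W=\max\{s(a,p)\mid a\in A,\ p\in\operatorname{lub}(\mathcal F),\ a\le p\}.$$
If $W<\varepsilon$, stop.
6. Select $B\in\mathcal L$ and $p\in\operatorname{lub}(\mathcal F)$ such that $(\ell(B),p)$ attains this maximum. Go to Step 2.

By Step 4 the maximum is taken over a nonempty finite set. Since Step 6 is reached only if $W\ge\varepsilon$, the pair selected there satisfies

$$\ell(B)+\varepsilon e\le p. \tag{4}$$

## 4 Enclosing the nondominated set

If the algorithm stops in Step 5, it returns $\mathcal F$ and the *enclosure*

$$E=(A+\mathbb R^m_+)\cap(\operatorname{lub}(\mathcal F)-\mathbb R^m_+).$$

The *width* of $E$ is the supremum of all $t\ge0$ such that $y,\,y+te\in E$ holds for some $y$. The guarantees for this output are due to [2], and the observation that a test with local upper bounds preserves efficient points goes back to [8]. We derive all of them from one lemma.

**Lemma 4.1** *Suppose that Algorithm 1 has stopped. Let $y\in f(M)$ be such that no $q\in\mathcal F$ satisfies $q<y$. Then $\mathcal L\neq\emptyset$ and $y\in E$.*

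*Proof* By (1), no earlier version of $\mathcal F$ contained a point $q<y$ either. Consider any version of $\mathcal F$. For all small $t>0$ the point $z=y-te$ lies in $\operatorname{int}(Z)$ and satisfies the right-hand side of (2), so it lies below some local upper bound. As there are only finitely many of these, $t\to0$ yields some $p\in\operatorname{lub}(\mathcal F)$ with $y\le p$.

Write $y=f(x)$ with $x\in M$. For any subbox $B$ containing $x$ we have $y\in LB(B)+\mathbb R^m_+$, and thus $\ell(B)\le y\le p$ and $p\in LB(B)+\mathbb R^m_+$. Hence (3) holds, and $B$ passes the test whenever it is performed. Since halving such a box produces another one, the final list contains a box $B$ with $x\in B$. As the list is finite, some $a\in A$ satisfies $a\le\ell(B)\le y$. Together with $y\le p$ for the final version of $\mathcal F$, this gives $y\in E$. □

**Theorem 4.2** *If Algorithm 1 stops in Step 4, then $M=\emptyset$. If it stops in Step 5, then $E$ contains $Y_N\cup\mathcal F$, its width is less than $\varepsilon$, and all points of $\mathcal F$ are $\varepsilon$-nondominated.*

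*Proof* If $M\ne\emptyset$, Lemma 4.1 applies to the image of a minimal point of $f_1$ on the compact set $M$, so that $\mathcal L\neq\emptyset$. This shows the first assertion.

Let the algorithm stop in Step 5. Lemma 4.1 applies to each point of $Y_N$ and, by stability, to each point of $\mathcal F$. Thus $Y_N\cup\mathcal F\subseteq E$. Moreover,

$$y,y'\in E,\quad t\ge0,\quad y+te\le y'\qquad\Longrightarrow\qquad t\le W, \tag{5}$$

because $a\le y$ and $y'\le p$ imply $a+te\le p$. Hence the width is at most $W<\varepsilon$.

Finally, assume that $y+\varepsilon e\le q$ for some $y\in f(M)$ and $q\in\mathcal F$. An element $q'<y$ of $\mathcal F$ would dominate $q$, so Lemma 4.1 yields $y\in E$. Now (5) gives $\varepsilon\le W$, a contradiction. □

## 5 Convergence

We first state the two hypotheses, which come from [2, Definition 8.1 and Assumption 8.3]. The definition originates in [6], and we need it only for the given functions $f$ and $g$. A sequence of subboxes $(B_\nu)$ is *exhaustive* if it is nested and the diagonal lengths $\operatorname{diag}(B_\nu)$ tend to zero.

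**Definition 5.1** The estimates $\ell$ are *convergent* if every exhaustive sequence $(B_\nu)$ satisfies

$$\lim_\nu\ell_j(B_\nu)=\lim_\nu v_j(B_\nu),\qquad j=1,\dots,m,$$

where the limits are taken in $\mathbb R\cup\{+\infty\}$.

**Assumption 5.2** There is some $\delta>0$ such that a point of $M(B)$ is available in Step 3(b) whenever $\operatorname{diag}(B)<\delta$ and $M(B)\ne\emptyset$.

The next lemma lets the initial upper bound $\overline z$ stand in for the image of a feasible point.

**Lemma 5.3** *Let $u=\overline z$, or let $u$ be a vector with which $\mathcal F$ has already been updated. Then no $p\in\operatorname{lub}(\mathcal F)$ satisfies $u<p$.*

*Proof* For $u=\overline z$ this follows from $\operatorname{lub}(\mathcal F)\subseteq Z$. Otherwise $u\in\operatorname{int}(Z)$, by (1) some $q\in\mathcal F$ satisfies $q\le u$, and (2) applies. □

We can now prove [2, Theorem 8.5].

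**Theorem 5.4** *If the estimates $\ell$ are convergent and Assumption 5.2 holds, then Algorithm 1 stops after finitely many iterations for every $\varepsilon>0$.*

*Proof* Suppose not, so that $X$ has infinitely many descendants in the branch-and-bound tree. A box with infinitely many descendants is halved, and one of its halves again has infinitely many descendants. This yields a branch $X=B_0\supseteq B_1\supseteq\cdots$ all of whose boxes are selected. It is exhaustive, since $n$ successive halvings reduce the longest edge length by a factor of at least two.

As $f$ is uniformly continuous on $X$, we may fix $N\ge1$ with $\operatorname{diag}(B_N)<\delta$ and $\max_{B_N}f_j-\min_{B_N}f_j<\varepsilon$ for all $j$. Let $u=f(x)$ with the point $x\in M(B_N)$ used in Step 3(b), or $u=\overline z$ if $M(B_N)=\emptyset$. Then, for all $j$,

$$u_j-\varepsilon\ <\ v_j(B_N)\ \le\ \lim_\nu v_j(B_\nu)\ =\ \lim_\nu\ell_j(B_\nu). \tag{6}$$

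The first inequality holds by the choice of $N$, and trivially if $v_j(B_N)=+\infty$. The second holds because the sets $M(B_\nu)$ are nested, and the equality is Definition 5.1.

By (6) there is some $\nu\ge N$ with $u<\ell(B_\nu)+\varepsilon e$. In view of (4), the local upper bound $p$ selected together with $B_\nu$ satisfies $u<p$. This selection takes place after $B_N$ has been processed in Step 3, which contradicts Lemma 5.3. □

## 6 Final remarks

If the estimates are convergent and Assumption 5.2 holds, Theorems 4.2 and 5.4 together show that the algorithm stops and that its output is correct. The two proofs are independent. Correctness needs neither hypothesis, while the proof of termination uses neither the discarding test nor the continuity of $g$. The node selection rule enters the latter proof only through (4), so Theorem 5.4 remains true if Step 6 selects any listed box and local upper bound with this property.

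The proof also shows how little of Assumption 5.2 is needed. Every box at depth $N$ of the tree has diagonal length at most $\sqrt n\,2^{-\lfloor N/n\rfloor}\operatorname{diag}(X)$. Hence $N$ can be chosen in advance, depending only on $X$, $f$, $\delta$ and $\varepsilon$. With convergent estimates, termination is then guaranteed as soon as feasible points are supplied for the boxes with $M(B)\neq\emptyset$ at this single depth.
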